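# A Short Proof and a Correction of the Two-Moment Approximation in Ordinal Optimization

Claude

*Autonomous unpublished manuscript*

We study the theorem of Shin, Broadie and Zeevi that a sampling allocation computed from means and variances becomes optimal as the two largest means approach each other. The theorem is false as stated: it needs a uniformity hypothesis that its proof uses tacitly, and even with that hypothesis it fails for three exponential systems. We prove a corrected version by placing the true rate function between two Gaussian ones. When all gaps vanish, this inequality is the whole proof. Two further estimates cover arbitrary gaps and, for equicontinuous classes, identify exactly when the original conclusion holds. A small modification of the allocation restores the conclusion for arbitrary gaps.

*Key words*: ranking and selection; large deviations; Gaussian approximation

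## 1. Introduction

A decision maker divides a sampling budget among $k$ systems and then selects the one with the largest sample mean. If the budget is divided in fixed proportions $\boldsymbol\alpha$, the probability of false selection decays exponentially, at a rate $\rho(\boldsymbol\alpha)$ found by Glynn and Juneja (2004). Attaining the best rate $\rho^*$ requires knowledge of the distributions. A convenient substitute is the allocation $\boldsymbol\alpha^G$ that is optimal for Gaussian systems with the same means and variances.

Shin, Broadie and Zeevi (2018), hereafter SBZ, justify this substitute in their Theorem 2, the first of their listed contributions and the result we take as their main theorem. Let $\delta$ be the gap between the two largest means. Under a light-tail assumption and bounds on the variances, the theorem asserts that

$$
\rho(\boldsymbol\alpha^G)/\rho^*\to1\quad\text{as }\delta\to0. \tag{1}
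$$

This statement cannot be proved as printed, because it is false. Our contributions are as follows.

(i) We give a short proof of the corrected statement (Theorem 1). The only added hypothesis is that the Taylor expansion used by SBZ is uniform over the configurations considered. For equicontinuous classes, which include the usual exponential families, the theorem gives a necessary and sufficient condition for (1).

(ii) We show that both corrections are needed. A system that stays far from the best can invalidate (1), and so can a lack of uniformity (Examples 1 and 2).

(iii) We show that adding $\sqrt\delta$ to each coordinate of $\boldsymbol\alpha^G$ and renormalizing restores (1), with no condition on distant systems (Corollary 1).

The simplification comes from comparing functions pointwise. The original proof computes the minimizer of a quadratic, compares it with the true minimizer, and distinguishes cases according to which competitor determines the rate. None of these steps is needed here. In the regime where that proof works, a single paragraph replaces it (Step 1 in Appendix A).

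As a complement, we prove that the Welch Divergence policy of SBZ converges to $\boldsymbol\alpha^G$ when the means are distinct (Theorem 2). This is less than their Theorem 1 claims; see Remark 2.

We review earlier work in §2, set up the problem in §3, state the results in §4, and conclude in §5. Appendices A and B contain the proofs, which rely on no result of SBZ. Their statements and equations are numbered as in manuscript OPRE-2016-01-006.

## 2. Literature Review

### 2.1. Fixed Budget Setting

Allocations based on normality were developed by Chen et al. (2000), among others. Glynn and Juneja (2004) show that an optimal allocation equalizes the pairwise rates. We use the Gaussian case of this fact and reprove it in Lemma A.1.

The closest work is SBZ, and we know of no other proof of (1). We take from them the quadratic expansion of the rate functions, for which they refer to Chernoff (1952). Kato (2024) studies a related Gaussian approximation in a minimax problem where all gaps are small. Our limit involves the rate function of an inferior system evaluated at the best mean. This is the quantity that Pasupathy et al. (2015) use as a score when the number of systems is large.

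Our results, like (1), concern the efficiency of sampling proportions. An adaptive policy with efficient limiting proportions need not attain the corresponding error exponent (Wu and Zhou 2018, Li and Wan 2026). Both papers mix in equal allocation to address that problem. Corollary 1 uses the same device for a different purpose.

### 2.2. Fixed Confidence Setting

Garivier and Kaufmann (2016) prove convergence of a tracking policy with forced exploration by combining continuity of its target with a tracking lemma. Our proof of Theorem 2 follows this pattern, as does the proof in SBZ. Without forced exploration it is common to assume distinct means; see Jourdan et al. (2022) and, for fixed budgets, Wu and Zhou (2018).

## 3. Problem Formulation

### 3.1. Large Deviations Preliminaries

Fix $k\ge2$. A *configuration* consists of $k$ distributions with means $\mu_1>\mu_2\ge\dots\ge\mu_k$ and variances $\sigma_j^2\in(0,\infty)$. Put $\Delta_j=\mu_1-\mu_j$ for $j\ge2$ and $\delta=\Delta_2$. It is convenient to set $\Delta_1=\delta$ as well.

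Let $\Lambda_j$ be the cumulant generating function of system $j$, and let $I_j(x)=\sup_\theta\{\theta x-\Lambda_j(\theta)\}$. The function $I_j$ is convex and nonnegative, and it vanishes at $\mu_j$ by Jensen's inequality. Hence it is monotone on each side of $\mu_j$. With $\mathcal S$ denoting the probability simplex, define

$$
\rho(\boldsymbol\alpha)=\min_{j\ge2}\inf_x\{\alpha_1I_1(x)+\alpha_jI_j(x)\},\qquad \rho^*=\max_{\boldsymbol\alpha\in\mathcal S}\rho(\boldsymbol\alpha). \tag{2}
$$

The following is the light-tail assumption of SBZ.

**Assumption 1.** *For every $j$, the interval $[\mu_k,\mu_1]$ lies in the interior of the range of $\Lambda_j'$, the derivative being taken on the interior of $\{\Lambda_j<\infty\}$.*

Under this assumption $I_j$ is smooth near $[\mu_k,\mu_1]$, with $I_j'=(\Lambda_j')^{-1}$. Since $\mu_j$ minimizes $I_j$, we have $I_j'(\mu_j)=0$ and $I_j''(\mu_j)=1/\Lambda_j''(0)=1/\sigma_j^2$.

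### 3.2. The Two-Moment Approximation

Replacing each $I_j(x)$ in (2) by $(x-\mu_j)^2/(2\sigma_j^2)$ gives

$$
\rho^G(\boldsymbol\alpha)=\min_{j\ge2}\frac{\Delta_j^2}{2(\sigma_1^2/\alpha_1+\sigma_j^2/\alpha_j)}. \tag{3}
$$

We regard $\rho^G$ as a function on $[0,\infty)^k$, equal to zero when a coordinate is zero. It is continuous, nondecreasing in each coordinate, and homogeneous of degree one. Let $\boldsymbol\alpha^G$ be its maximizer on $\mathcal S$, which is unique by Lemma A.1, and put $g=\rho^G(\boldsymbol\alpha^G)$.

The accuracy of the replacement is measured by

$$
R_j(x)=\frac{2\sigma_j^2I_j(x)}{(x-\mu_j)^2},\qquad R_j(\mu_j)=1.
$$

Under Assumption 1, $R_j$ is positive and continuous on $[\mu_k,\mu_1]$. Because the configuration changes as $\delta\to0$, continuity at $\mu_j$ must be made uniform.

**Assumption 2.** *For $x\in[\mu_k,\mu_1]$, we have $R_j(x)\to1$ as $x-\mu_j\to0$, uniformly over $j$ and over the class of configurations.*

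This is equation (A.13) of SBZ with a uniform remainder. Their proof uses it in this form when it applies (A.13) along a sequence of configurations.

We call a class *equicontinuous* if its functions $R_j$ have a common modulus of continuity on their intervals $[\mu_k,\mu_1]$. Such a class satisfies Assumption 2.

**Remark 1 (Exponential families).** In a natural exponential family with variance function $V$, we have $I_j''=1/V$. Taylor's formula gives

$$
R_j(x)=2\int_0^1(1-s)\frac{V(\mu_j)}{V(\mu_j+s(x-\mu_j))}\,ds,
$$

which is jointly continuous in $(\mu_j,x)$. The class is therefore equicontinuous whenever the means stay in a compact subset of the open mean domain. Bernoulli, Poisson and exponential systems are examples.

### 3.3. The Welch Divergence Policy

Each system supplies an independent stream of i.i.d. observations. After $t$ observations, let $N_{jt}$, $\bar X_{jt}$ and $S_{jt}^2$ be the sample size, mean and variance of system $j$, and let $\alpha_{jt}=N_{jt}/t$.

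The policy, abbreviated WD, has fixed parameters $n_0$, $m$ and $\epsilon>0$. It first samples each system at least $n_0$ times, continuing until the sample variance is positive. At each later decision epoch $t$ it proceeds as follows.

1. Let $b$ be the system with the largest sample mean. SBZ do not specify how ties for $b$ are broken; we take the smallest index.
2. For $j\ne b$, let $d_j=(\bar X_{bt}-\bar X_{jt})^2$ if this is positive, and $d_j=\epsilon/N_{jt}$ otherwise.
3. Let the target $\hat{\boldsymbol\alpha}_t$ maximize $\min_{j\ne b}d_j/(S_{bt}^2/\alpha_b+S_{jt}^2/\alpha_j)$ on $\mathcal S$.
4. Draw $m$ observations from a system maximizing $\hat\alpha_{jt}-\alpha_{jt}$.

## 4. Main Theoretical Results and Qualitative Insights

### 4.1. Main Theoretical Results

Let $r_j^-$ and $r_j^+$ be the minimum and maximum of $R_j$ on $[\mu_2,\mu_1]$, an interval of length $\delta$.

**Theorem 1 (Efficiency of the two-moment allocation).** *Let a class of configurations satisfy Assumptions 1 and 2, with every $\sigma_j$ in a fixed interval $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$. The following limits are uniform over the class.*

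*(i) If $\mu_1-\mu_k\to0$, then $\rho(\boldsymbol\alpha^G)/\rho^*\to1$. In particular, (1) holds for $k=2$.*

*(ii) If $\delta\to0$ and the other gaps are arbitrary, then $\rho^*/g\to1$ and*

$$
\min_{j\ge2}r_j^--o(1)\;\le\;\frac{\rho(\boldsymbol\alpha^G)}{\rho^*}\;\le\;\min_{j\ge2}r_j^++o(1). \tag{4}
$$

*(iii) If the class is equicontinuous, then as $\delta\to0$,*

$$
\frac{\rho(\boldsymbol\alpha^G)}{\rho^*}=\min_{j\ge2}\frac{2\sigma_j^2I_j(\mu_1)}{\Delta_j^2}+o(1). \tag{5}
$$

*Thus (1) holds if and only if the minimum in (5) tends to one.*

The term $j=2$ in (5) always tends to one. So (1) holds precisely when the quadratic approximation does not asymptotically overstate any $I_j(\mu_1)$. The next result removes this condition and still uses only two moments.

**Corollary 1 (An efficient two-moment allocation).** *Under the hypotheses of Theorem 1, without equicontinuity, the allocation*

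$$
\tilde\alpha_j=\frac{\alpha_j^G+\sqrt\delta}{1+k\sqrt\delta},\qquad j=1,\dots,k,
$$

*satisfies $\rho(\tilde{\boldsymbol\alpha})/\rho^*\to1$ as $\delta\to0$.*

The ratio in Theorem 1 is also the long-run efficiency of WD.

**Theorem 2 (Convergence of WD).** *If the means are distinct, then under WD $\boldsymbol\alpha_t\to\boldsymbol\alpha^G$ almost surely, and every system is sampled infinitely often. If Assumption 1 also holds, then $\mathsf E[\rho(\boldsymbol\alpha_t)/\rho^*]\to\rho(\boldsymbol\alpha^G)/\rho^*$.*

**Remark 2 (Equal inferior means).** Theorem 1 and Corollary 1 allow equal inferior means. SBZ also claim convergence of WD in that case, which we neither prove nor disprove. Their argument does not establish it. Their Lemma A.2 asserts that the target has a positive limit even at a tie for the largest mean. However, for means $(1/n,0,-1)$ and unit variances, its third coordinate tends to zero by (A.1) below.

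### 4.2. Qualitative Insights

Both examples satisfy every stated hypothesis of Theorem 2 of SBZ.

**Example 1 (A distant system).** Take exponential systems with means $(1,\,1-\delta,\,1/2)$, where $\delta<1/2$. The standard deviations lie in $[1/2,1]$, each $\Lambda_j'$ has range $(0,\infty)$, and the class is equicontinuous by Remark 1. Since $I_j(x)=x/\mu_j-1-\log(x/\mu_j)$, formula (5) gives

$$
\rho(\boldsymbol\alpha^G)/\rho^*\to2(1-\log2)\approx0.614.
$$

The reason is that the Gaussian allocation gives system 3 a share $\alpha_3^G\sim2g$, just enough if that system were Gaussian. Taking $j=3$ and $x=1$ in (2) shows that the true rate is at most $\alpha_3^GI_3(1)\sim2(1-\log2)g$, whereas $\rho^*\sim g$.

This locates the error in the original proof. Its Case 2 infers from a vanishing pairwise rate that the corresponding gap vanishes. The inference treats the allocation as fixed, but here $\alpha_3^G\to0$.

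**Example 2 (No uniformity).** Let $k=2$ and $(c_1,c_2)=(4,1)$. For $p>0$, let system $j$ be $1/p$ times a Poisson variable with mean $p^2c_j$. Then $\mu_j=pc_j$, $\sigma_j^2=c_j$ and $\delta=3p$, and each $\Lambda_j'$ has range $(0,\infty)$.

We have $I_j(py)=p^2\{y\log(y/c_j)-y+c_j\}$. The infimum in (2) occurs at $y=4^{\alpha_1}$, so

$$
\rho(\boldsymbol\alpha)=p^2\,(1+3\alpha_1-4^{\alpha_1}).
$$

This is maximized where $4^{\alpha_1}=3/\log4$, while $\alpha_1^G=2/3$. The ratio $\rho(\boldsymbol\alpha^G)/\rho^*\approx0.948$ does not depend on $p$. Hence Assumption 2 cannot be dropped, even for two systems with fixed variances.

## 5. Concluding Remarks

Under the hypotheses of Theorem 1, two moments determine the optimal rate to first order. They do not determine the small share needed by a distant system, and too small a share lowers the overall rate by a constant factor. Giving these systems a larger but still vanishing share removes the loss. The convergence of WD with equal inferior means is left open.

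# Appendices

## A. Proofs for Main Results

Write $\boldsymbol{r\alpha}$ for the coordinatewise product of two vectors, and $u\sim v$ for $u/v\to1$. Call a vector $\boldsymbol a$ *balanced* if it is positive and the $k-1$ terms defining $\rho^G(\boldsymbol a)$ in (3) are equal. The following lemma, proved in Appendix B, is not needed for Theorem 1(i).

**Lemma A.1.** *For positive weights $c_j$, every maximizer of $\rho^G(\boldsymbol a)/\sum_jc_ja_j$ over nonzero $\boldsymbol a\ge0$ is balanced. The maximizer of $\rho^G$ on $\mathcal S$ is unique. If $\boldsymbol a$ is balanced and $K\ge\max_{i,j}\sigma_i^2/\sigma_j^2$, then*

$$
\frac{a_j}{\sum_ia_i}\le K\frac{\delta^2}{\Delta_j^2}\quad(j\ge1),\qquad
p_j:=\frac{\sigma_1^2/a_1}{\sigma_1^2/a_1+\sigma_j^2/a_j}\le\frac{\delta^2}{\Delta_j^2}\quad(j\ge2). \tag{A.1}
$$

**Proof of Theorem 1.**

*Step 1: Two Gaussian bounds.* In (2), a pair $(j,x)$ with $x>\mu_1$ costs at least as much as $(j,\mu_1)$. A pair with $x<\mu_2$ costs at least $\alpha_1I_1(\mu_2)$, which is the cost of $(2,\mu_2)$. Hence, for every $\boldsymbol\alpha\ge0$,

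$$
\rho(\boldsymbol\alpha)=\min_{j\ge2}\ \min_{x\in[\mu_2,\mu_1]}\{\alpha_1I_1(x)+\alpha_jI_j(x)\}. \tag{A.2}
$$

The same formula holds for $\rho^G$ with the quadratics in place of the $I_j$. On $[\mu_2,\mu_1]$, each $I_j$ lies between $r_j^-$ and $r_j^+$ times its quadratic. Therefore

$$
\rho^G(\boldsymbol r^-\boldsymbol\alpha)\le\rho(\boldsymbol\alpha)\le\rho^G(\boldsymbol r^+\boldsymbol\alpha). \tag{A.3}
$$

If $\mu_1-\mu_k\to0$, every $r_j^\pm\to1$ by Assumption 2. By monotonicity and homogeneity, $\rho=(1+o(1))\rho^G$ uniformly on $\mathcal S$. Thus $\rho(\boldsymbol\alpha^G)\sim\max_{\mathcal S}\rho^G\sim\rho^*$, which proves (i).

*Step 2: Distant systems.* Now assume only that $\delta\to0$, and let $\boldsymbol r$ be either $\boldsymbol r^-$ or $\boldsymbol r^+$. Call $j$ *near* if $\Delta_j\le2\sqrt\delta$, and *distant* otherwise. For near systems, which include 1 and 2, Assumption 2 gives $r_j\to1$.

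For distant $j$ and small $\delta$, every $x\in[\mu_2,\mu_1]$ satisfies $\sqrt\delta\le x-\mu_j\le\Delta_j$. Monotonicity of $I_j$ and Assumption 2 give

$$
\Delta_j^2R_j(x)\ge2\sigma_j^2I_j(x)\ge2\sigma_j^2I_j(\mu_j+\sqrt\delta)=\delta R_j(\mu_j+\sqrt\delta)\ge\delta/2. \tag{A.4}
$$

So $\delta^2/\Delta_j^2$ and $\delta^2/(r_j\Delta_j^2)$ are both at most $2\delta$ for distant $j$. Combining the near and distant systems,

$$
\gamma:=\max_{1\le j\le k}\frac{\delta^2}{\Delta_j^2}\left|\frac1{r_j}-1\right|\to0.
$$

*Step 3: Evaluating the bounds.* Take $K=\sigma_{\max}^2/\sigma_{\min}^2$. By homogeneity,

$$
g=\max_{\boldsymbol a}\frac{\rho^G(\boldsymbol a)}{\sum_ja_j},\qquad
\max_{\boldsymbol\alpha\in\mathcal S}\rho^G(\boldsymbol{r\alpha})=\max_{\boldsymbol a}\frac{\rho^G(\boldsymbol a)}{\sum_ja_j/r_j}.
$$

Both maxima over $\boldsymbol a$ may be restricted to balanced vectors. For these, (A.1) shows that the denominators differ by at most $kK\gamma\sum_ja_j$. Hence $\max_{\mathcal S}\rho^G(\boldsymbol{r\alpha})\sim g$ for both choices of $\boldsymbol r$, and (A.3) gives $\rho^*\sim g$.

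At $\boldsymbol a=\boldsymbol\alpha^G$, every term in (3) equals $g$. Consequently

$$
\frac{g}{\rho^G(\boldsymbol{r\alpha}^G)}=\max_{j\ge2}\left\{\frac{p_j}{r_1}+\frac{1-p_j}{r_j}\right\}.
$$

By (A.1) and $\Delta_1=\delta$, the $j$th term differs from $1/r_j$ by $p_j|1/r_1-1/r_j|\le2\gamma$. Since $\min_{j\ge2}r_j\le r_2\to1$, taking reciprocals gives

$$
\rho^G(\boldsymbol{r\alpha}^G)/g=\min_{j\ge2}r_j+o(1).
$$

Together with (A.3) and $\rho^*\sim g$, this proves (ii). In an equicontinuous class $r_j^\pm=R_j(\mu_1)+o(1)$, which proves (iii). □

**Proof of Corollary 1.** For near $j$, we have $r_j^-\to1$. For distant $j$ and small $\delta$, (A.1) and (A.4) give $\alpha_j^G/r_j^-\le2K\delta\le\sqrt\delta$. In both cases $r_j^-\tilde\alpha_j\ge(1-o(1))\alpha_j^G$. By (A.3), $\rho(\tilde{\boldsymbol\alpha})\ge(1-o(1))g$, and $g\sim\rho^*$ by Theorem 1(ii). □

**Proof of Theorem 2.** After relabeling, Lemma A.1 applies to the target, with $d_j$ in place of $\Delta_j^2$. The target is thus the unique maximizer of a jointly continuous function on a compact set, and it is positive. For fixed $b$, it therefore depends continuously on the positive data $(d_j,S_{jt})$.

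The differences $\hat\alpha_{jt}-\alpha_{jt}$ sum to zero, so $j$ is chosen only when $\alpha_{jt}\le\hat\alpha_{jt}$. If $s$ is the last epoch before $t$ at which $j$ was chosen, then $N_{jt}\le s\hat\alpha_{js}+m$. Hence

$$
\limsup_t\alpha_{jt}\le\limsup_t\hat\alpha_{jt}\qquad\text{for every }j, \tag{A.5}
$$

the inequality being trivial if $j$ is chosen finitely often.

Fix a sample path on which the strong law holds for the first two moments of every stream. Call a system *active* if it is sampled infinitely often. For an active system, $(\bar X_{jt},S_{jt})\to(\mu_j,\sigma_j)$. For any other system this pair is eventually constant, with $S_{jt}>0$. Let $B$ be the set of systems with the largest limiting sample mean.

*Case 1: $B$ is a singleton or contains no active system.* Then $b$ is eventually constant and the data have positive limits. The targets converge to a positive $\boldsymbol w\in\mathcal S$. Since the coordinates of $\boldsymbol\alpha_t$ sum to one, (A.5) forces $\boldsymbol\alpha_t\to\boldsymbol w$. Every system is therefore active, so $\boldsymbol w=\boldsymbol\alpha^G$.

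*Case 2: $|B|\ge2$ and $B$ contains an active system $i$.* We show that this is impossible. As the means are distinct, the other members of $B$ are inactive, with final sample mean $\mu_i$. Call an epoch *special* if $b=i$ and $\bar X_{it}=\mu_i$. At every sufficiently late nonspecial epoch, some $d_j$ equals $(\bar X_{it}-\mu_i)^2$ or $\epsilon/N_{it}$. Thus $\min_jd_j\to0$ along those epochs, and (A.1) gives $\hat\alpha_{lt}\to0$ along them for each $l\notin B$.

Suppose there are infinitely many special epochs. Along them the data have positive limits, so the targets converge to a positive $\boldsymbol w$. By (A.5),

$$
\liminf_t\alpha_{it}\ge1-\sum_{l\notin B}w_l>w_i.
$$

System $i$ is then not chosen at a late special epoch, so the next epoch is special too. By induction $i$ is never chosen again, a contradiction.

Suppose instead that there are finitely many special epochs. Then (A.5) gives $\alpha_{it}\to1$, and hence $\limsup_t\hat\alpha_{it}=1$. But if $j$ minimizes $d_j$, comparing the target with equal allocation yields

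$$
S_{bt}^2/\hat\alpha_{bt}+S_{jt}^2/\hat\alpha_{jt}\le2k\max_lS_{lt}^2.
$$

So at every late epoch two coordinates of the target exceed a fixed positive constant, again a contradiction.

Finally, under Assumption 1, $\rho$ is continuous on $\mathcal S$ by (A.2). The claim about expectations follows by bounded convergence. □

## B. Proof for the Auxiliary Lemma

**Proof of Lemma A.1.** The maximum exists by homogeneity and compactness. It is positive, so every maximizer is a positive vector. If the $j$th term in (3) exceeded the minimum, a small decrease in $a_j$ would preserve $\rho^G(\boldsymbol a)$ and lower the denominator. Every maximizer is therefore balanced.

The reciprocals of the terms in (3) are convex. Hence the midpoint of two maximizers on $\mathcal S$ is also a maximizer, and all three are balanced with the same value. Strict convexity of $u\mapsto1/u$ forces the two maximizers to agree in every coordinate.

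For balanced $\boldsymbol a$ and $j\ge2$,

$$
\frac{\sigma_1^2}{a_1}+\frac{\sigma_j^2}{a_j}=\frac{\Delta_j^2}{\delta^2}\left(\frac{\sigma_1^2}{a_1}+\frac{\sigma_2^2}{a_2}\right).
$$

Dropping $\sigma_2^2/a_2$ gives the bound on $p_j$. Since $\Delta_j\ge\delta$, the identity also gives $\sigma_j^2/a_j\ge(\Delta_j/\delta)^2\sigma_2^2/a_2$, so $a_j\le K(\delta/\Delta_j)^2a_2$. This proves the first bound in (A.1) for $j\ge2$. For $j=1$ it holds because $K\ge1$ and $\Delta_1=\delta$. □
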